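\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\lexe}{\stackrel{\cdot}{\le}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calI}{{\cal I}}
\newcommand{\calJ}{{\cal J}}
\newcommand{\calO}{{\cal O}}
\newcommand{\calP}{{\cal P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}
\title{Weak-Noise Estimation Versus Probability of Anomaly:\\
The Exact Trade-off for Convex Costs Above the Critical Rate,\\
and the Failure of Tube Packing at Large Outage Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real parameter is conveyed by $n$ uses of a power-limited Gaussian channel.
The probability of anomaly may not exceed $e^{-\alpha n}$, and the $q$-th moment
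of the error, given no anomaly, is to decay as fast as possible. Merhav's
analysis of chaotic modulators rests on a high-SNR tube-packing bound for this
trade-off. For $q\ge1$, we determine the optimal trade-off exactly, at every SNR
and without regularity assumptions, for all $\alpha$ up to the error exponent at
the critical rate: quantization followed by channel coding is optimal. For $q<1$
and the same range of $\alpha$, we find a necessary and sufficient condition for
this scheme to be optimal. For large $\alpha$ (for the mean square error,
$\alpha\ge47$), we construct a modulator that satisfies the stated assumptions of
the tube-packing bound and violates it. In fact, the anomaly event can be
dispensed with at a bounded cost in SNR. Without it, the best exponent of the
mean square error at SNR $\gamma$ lies between $\ln(\gamma/99)$ and
$\ln(1+\gamma/6)$.
\end{abstract}

\section{Introduction}

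In twisted modulation, many channel symbols are spent on a single real number.
A parameter $\theta\in[0,1]$ is mapped to a vector $f_n(\theta)\in\reals^n$ with
$\|f_n(\theta)\|^2\le n\gamma$, and the receiver estimates $\theta$ from
\begin{equation}
Y=f_n(\theta)+Z,
\end{equation}
where $Z$ is a standard Gaussian vector. Thus $\gamma$ is the signal-to-noise
ratio (SNR). A non-linear modulator can make the typical error exponentially
small in $n$, at the price of occasional gross errors, known as anomalies or
outages \cite[Chap.\ 8]{WJ65}. This paper is about the best trade-off between
the two.

K\"oken, G\"und\"uz and Tuncel \cite{KGT17} made the outage event a part of the
system design. Merhav \cite{M19} required its probability to be at most
$e^{-\alpha n}$ and asked for the largest exponent of the expected error cost
given no outage. For the cost $|\hat\theta-\theta|^q$ with $q\ge1$, his converse
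theorem states, under regularity assumptions, that this exponent is at most
\begin{equation}
\label{tube}
\frac q2\ln\frac{\gamma}{1+w(\alpha)}+o(1),\qquad\gamma\to\infty,
\end{equation}
where $w(\alpha)>0$ solves $w-\ln(1+w)=2\alpha$. We call (\ref{tube}) the
{\em tube-packing bound}. For small $\alpha$, it is met in the high-SNR limit by
{\em separation}, that is, by quantization followed by channel coding. In
\cite{M23}, Merhav applied the same method to modulators driven by piece-wise
linear chaotic maps. He concluded that transmitting the state sequence incurs a
shaping loss, whereas the itinerary sequence can approach (\ref{tube}) as
$\alpha\to0$. Hence (\ref{tube}) is both the tool and the benchmark of
\cite{M23}. At finite SNR, these works and the sequel \cite{M20} give matching
bounds only for $\alpha\to0$.

The problem does not reduce to channel coding. It would if the figure of merit
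were the probability that the error exceeds a single threshold \cite{M12}. A
moment, however, tolerates errors in the less significant digits of $\theta$
that are far more frequent than outages, and a modulator may exploit this by
protecting those digits less. Indeed, let $R_{\rm sp}$ be the rate at which the
sphere-packing exponent equals $\alpha$. Then \cite{M12} and Markov's inequality
bound the exponent only by $qR_{\rm sp}+\alpha$, while separation gives at most
$qR_{\rm sp}$. The same difficulty arises when no outage is allowed. That case
was solved for unlimited bandwidth and $q\ge2$ by Burnashev \cite{B84,B85},
following Cohn \cite{Cohn70}. For limited bandwidth, Weinberger and Merhav
\cite{WM17} derived several converse bounds. They also suggested unequal error
protection, but reported that they could not show a gain from it.

We obtain three results. Write $C(\gamma)=\frac12\ln(1+\gamma)$ and
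\begin{equation}
\label{sq}
s_q=\begin{cases}(1+\sqrt q)^2,&0<q\le1,\\ 2(1+q),&q\ge1.\end{cases}
\end{equation}

The first is a converse that holds at every SNR, for arbitrary modulators and
outage events: the exponent is at most $q\max\{R_{\rm sp},C(\gamma/s_q)\}$. For
$q\ge1$, it follows that the optimal exponent is exactly $qR_{\rm sp}$ whenever
$R_{\rm sp}$ is at least the critical rate. The converse also proves
(\ref{tube}) when $1+w(\alpha)\le s_q$, and its proof gives a finite-SNR version
of the shaping-loss bound of \cite{M23}.

The second result shows that the condition $q\ge1$ is needed. For any $q>0$, as
long as $R_{\rm sp}$ is at least the critical rate, separation is optimal if and
only if $R_{\rm sp}\ge C(\gamma/s_q)$. For each $q<1$, this inequality fails for
some $\gamma$ and $\alpha$ in that range.

The third result concerns large $\alpha$. According to (\ref{tube}), the outage
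constraint costs a factor $1+w(\alpha)$ in SNR, which is unbounded in $\alpha$.
We construct a layered modulator that achieves the exponent
$\frac q2\ln[\gamma/(44q+11)]$ with no outage at all. A variant of it satisfies
the stated assumptions of \cite{M19,M23} and violates (\ref{tube}) whenever
$1+w(\alpha)>44q+11$. For the mean square error, the tube-packing bound is
therefore true for $\alpha\le1.6$ and false for $\alpha\ge47$. We do not locate
the transition, and below the critical rate we obtain only bounds on the optimal
exponent. The counterexample does not concern the limit $\alpha\to0$, which is
the main case in \cite{M23}.

The paper is organized as follows. Section \ref{setting} formulates the problem.
Section \ref{props} collects properties of signal sets under increased noise.
Section \ref{converse} derives the converse and the exact trade-off. Section
\ref{super} shows where separation stops being optimal, and Section
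\ref{layered} treats large outage exponents.

\section{Problem Setting}
\label{setting}

Fix $q>0$, $\gamma>0$ and $\alpha\in(0,\infty]$. A {\em system} consists, for
each $n$, of a modulator $f_n$ with $\|f_n(\theta)\|^2\le n\gamma$, an estimator
$\varphi_n:\reals^n\to[0,1]$, and outage events
$\calO_n(\theta)\subset\reals^n$ in the space of noise vectors. We require that
\begin{equation}
\sup_\theta\Pr\{Z\in\calO_n(\theta)\}\le e^{-\alpha n}
\end{equation}
for all large $n$, so $\alpha=\infty$ means that no outage is allowed. The
{\em exponent} of the system is
\begin{equation}
\liminf_{n\to\infty}\ -\frac1n\ln\sup_\theta
\bE\left\{|\varphi_n(Y)-\theta|^q\ \big|\ Z\notin\calO_n(\theta)\right\},
\end{equation}
and $E_q(\alpha,\gamma)$ denotes its supremum over all systems.

In \cite{M19,M23}, the cost is an even convex function $\rho$ with $\rho(0)=0$,
and Assumption A.1 there says that $\rho(e^{-nc})=e^{-n\zeta(c)+o(n)}$. If
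$\rho$ does not depend on $n$, this is no more general than a power cost. Indeed,
monotonicity gives $\rho(t)=|t|^{q+o(1)}$ as $t\to0$, with $q=\zeta(1)$, and
convexity gives $q\ge1$. So, for each small $\epsilon>0$, $\rho$ lies between
constant multiples of $|t|^{q+\epsilon}$ and $|t|^{q-\epsilon}$ on $[-1,1]$. By
Jensen's inequality, every system has the same exponent under $\rho$ as under
$|t|^q$.

The bound (\ref{tube}) is stated under two further assumptions. Let
$R_{\rm T}(\alpha,\gamma)=\frac12\ln[\gamma/(1+w(\alpha))]$.

\smallskip\noindent
A.2. When $[0,1]$ is cut into $e^{nR_{\rm T}}$ equal intervals, $f_n$ is
continuous and of finite length on $e^{nR_{\rm T}-o(n)}$ of them.

\smallskip\noindent
A.3. A vector of $\calO_n(\theta)$ stays in that set when a zero component is
made non-zero, and the covering radius of the complement of $\calO_n(\theta)$
tends to zero with the noise variance.

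\smallskip\noindent
We do not impose A.2 or A.3. They appear only in Theorem \ref{t4}, where we
verify them for the counterexample.

We write $a_n\lexe b_n$ for $a_n\le b_ne^{o(n)}$, and $[t]_+$ for $\max\{t,0\}$.
Decoders of digital messages may be randomized. Finally, let
$\psi(u)=\frac12(u-1-\ln u)$, so that $\psi(1+w(\alpha))=\alpha$. The Chernoff
bound and the inequality $\ln u\le u/4+\ln4-1$ give, for $u\ge1$,
\begin{equation}
\label{chernoff}
\Pr\{\|Z\|^2\ge nu\}\le e^{-n\psi(u)},\qquad\psi(u)\ge\tfrac38u-\ln2.
\end{equation}

\section{Properties of Signal Sets Under Increased Noise}
\label{props}

The idea of the converse is that a system which works well at noise variance $1$
contains a code that is still decodable at a larger variance. The rate of that
code is then limited by the capacity of the noisier channel. This section
provides the tools.

\medskip\noindent
1.~{\em The sphere-packing exponent.}
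For $s>0$, define
\begin{equation}
\label{D}
D(s,\gamma)=\min_{a>0}\left\{\frac\gamma2(1-a)^2+\psi(a^2s)\right\}.
\end{equation}
For $s\ge1$, this is the sphere-packing exponent at rate $C(\gamma/s)$, written
in the divergence form of Haroutunian \cite{H68}. The minimizer $a=a(s)$ is the
positive root of
\begin{equation}
\label{quad}
(\gamma+s)a^2-\gamma a-1=0.
\end{equation}
It is strictly decreasing in $s$, and $a(1)=1$. Differentiating (\ref{D}) and
using (\ref{quad}), we get
\begin{equation}
\label{deriv}
\frac{\partial D}{\partial s}=\frac{\gamma a(1-a)}{2s},\qquad
\frac{\partial}{\partial s}\left[D+C\left(\frac\gamma s\right)\right]
=\frac{\gamma}{2s(s+\gamma)}\left[(1-a)\left(\gamma+\frac1a\right)-1\right].
\end{equation}
Thus $D$ increases strictly from $0$ to $\gamma/2$ as $s$ runs over
$[1,\infty)$. For $\alpha<\gamma/2$, let $s(\alpha,\gamma)>1$ solve
$D(s,\gamma)=\alpha$, and otherwise let $s(\alpha,\gamma)=\infty$. Then
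$R_{\rm sp}=C(\gamma/s(\alpha,\gamma))$. The choice $a=1$ in (\ref{D}) shows that
\begin{equation}
\label{sw}
s(\alpha,\gamma)\ge1+w(\alpha),
\end{equation}
where $w(\infty)=\infty$.

The last bracket in (\ref{deriv}) is strictly increasing in $s$. By
(\ref{quad}), it vanishes when $a=2/s$, which happens at
\begin{equation}
s_{\rm c}(\gamma)=2-\gamma+\sqrt{4+\gamma^2}.
\end{equation}
Consequently,
\begin{equation}
\label{mono}
s\mapsto D(s,\gamma)+C(\gamma/s)\quad\mbox{is strictly decreasing on }
(0,s_{\rm c}(\gamma)].
\end{equation}
The function $s_{\rm c}$ decreases from $4$ to $2$ as $\gamma$ grows. The
critical rate is $C(\gamma/s_{\rm c}(\gamma))$, and we denote the corresponding
exponent by $\alpha_{\rm c}(\gamma)=D(s_{\rm c}(\gamma),\gamma)$.

We use Shannon's random coding theorem \cite{S59}, \cite[Sect.\ 7.4]{G68} in the
following form. {\em If $1<s\le s_{\rm c}(\gamma)$ and $R<C(\gamma/s)$, there are
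codes of rate $R$, with all words of energy $n\gamma$, whose maximal error
probability has an exponent strictly larger than $D(s,\gamma)$.}

\medskip\noindent
2.~{\em Increasing the noise at a cost determined by the energy.}
The first tool is the standard change of measure.

\begin{lemma}
\label{l1}
Let $1<s<s(\alpha,\gamma)$ with $\alpha<\infty$, and let $a=a(s)$. If
$\|c_n\|^2\le n\gamma$ and $\Pr\{c_n+Z\in\calA_n\}\lexe e^{-\alpha n}$, then
$\Pr\{a(c_n+\sqrt sZ)\in\calA_n\}\to0$.
\end{lemma}

\begin{proof}
Under the law of $a(c_n+\sqrt sZ)$, its log-likelihood ratio with respect to the
law of $c_n+Z$ has mean at most $nD(s,\gamma)$ and variance $O(n)$. For
$D(s,\gamma)<\alpha'<\alpha$, Chebyshev's inequality bounds the probability in
question by $e^{n\alpha'}\Pr\{c_n+Z\in\calA_n\}+O(1/n)$.
\end{proof}

\noindent
3.~{\em Increasing the noise at a cost determined by the number of signals.}
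Lemma \ref{l1} is too expensive for the less significant digits of $\theta$,
whose error exponents are small. Those digits, however, distinguish among
relatively few signals, and the next lemma takes advantage of this.

\begin{lemma}
\label{l2}
Given $c_1,\ldots,c_M\in\reals^n$, $\sigma>0$ and $b>0$, there is a randomized
map $T:\reals^n\to\reals^n$ such that for every $i$, every Borel set $\calA$ and
every $u>0$,
\begin{equation}
\Pr\{T(c_i+(1+b)\sigma Z)\in\calA\}\le
M^{b^2}e^{b(1+b)u}\Pr\{c_i+\sigma Z\in\calA\}+\frac{2\ln M}{u^2}.
\end{equation}
\end{lemma}

The proof is in Appendix A. It combines Girsanov's theorem with the pathwise
identity behind Duncan's formula for mutual information \cite{D70,VW12}.

\medskip\noindent
4.~{\em Tightness of the union bound.}
Lower bounds in terms of pairwise distances are central to
\cite{Cohn70,B84,B85}. The version we need says that the union--Bhattacharyya
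bound is essentially tight for signal sets that can be decoded at noise variance
$4$.

\begin{lemma}
\label{l3}
Let $\{c_i\}_{i\in\calI}$ and $\{c_j\}_{j\in\calJ}$ be finite families, each of
which can be decoded at noise variance $4$ with maximal error probability at
most $1/8$. Suppose that $\|c_i-c_j\|\le\Lambda$ for all $i\in\calI$,
$j\in\calJ$, and let $\omega_{ij}=e^{-\|c_i-c_j\|^2/8}$. Then, for every Borel
set $\calA$,
\begin{equation}
\label{ub}
\sum_{i\in\calI}\Pr\{c_i+Z\in\calA\}+\sum_{j\in\calJ}\Pr\{c_j+Z\notin\calA\}
\ge\frac{e^{-\Lambda}}2\sum_{i\in\calI}\sum_{j\in\calJ}\omega_{ij}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that both families are non-empty. The points within each family
are distinct, so almost every $y$ has a unique nearest point $c_{i(y)}$ in the
first family and $c_{j(y)}$ in the second. Let $p_i$ be the density of $c_i+Z$.
The left side of (\ref{ub}) is at least
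$\int\min\{p_{i(y)}(y),p_{j(y)}(y)\}\,{\rm d}y$. Split this integral according
to $(i(y),j(y))$, and put $Y_{ij}=\frac12(c_i+c_j)+Z$. The integral becomes
\begin{equation}
\sum_{i,j}\omega_{ij}\,\bE\left\{e^{-|\langle Z,c_i-c_j\rangle|/2}\,
1\{i(Y_{ij})=i,\ j(Y_{ij})=j\}\right\}.
\end{equation}
Since $\Pr\{|\langle Z,c_i-c_j\rangle|>2\Lambda\}\le\frac14$, this is at least
\begin{equation}
\label{three}
e^{-\Lambda}\sum_{i,j}\omega_{ij}
\left[\tfrac34-\Pr\{i(Y_{ij})\ne i\}-\Pr\{j(Y_{ij})\ne j\}\right].
\end{equation}

Fix $i$ and move the origin to $c_i$. Then $2Y_{ij}=c_j+2Z$ is an observation of
$c_j$ at noise variance $4$. Under the prior on $k\in\calJ$ that is proportional
to $\omega_{ik}$, the maximum a posteriori decision for the observation $2y$
minimizes
\[
\|2y-c_k\|^2+\|c_k\|^2=2\|y-c_k\|^2+2\|y\|^2,
\]
so it equals $j(y)$. This rule is at least as good on average as the assumed
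decoder. Therefore
$\sum_j\omega_{ij}\Pr\{j(Y_{ij})\ne j\}\le\frac18\sum_j\omega_{ij}$. The same
holds with the two families interchanged, and (\ref{ub}) follows from
(\ref{three}).
\end{proof}

\section{A Lower Bound on the Error and the Exact Trade-off}
\label{converse}

In this section, we extract a code from an arbitrary system and decode it digit
by digit at a larger noise variance.

\begin{proposition}
\label{margin}
Suppose that a system has exponent at least $qR$, where $R>0$. Let $R'<R$ and
$1<s<\min\{s(\alpha,\gamma),s_q\}$. Then there are codes of rate at least $R'$,
whose words are values of $f_n$, and whose average error probability at noise
variance $s$ tends to zero.
\end{proposition}

\begin{proof}
Choose an integer $K$ with $KR/(K+2)>R'$. Put $\delta=R/(K+2)$,
$B=\lfloor e^{n\delta}/2\rfloor$ and $g_k=4e^{-n(R-k\delta)}$. To each string
$d=(d_1,\ldots,d_K)\in\{0,\ldots,B-1\}^K$, assign
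\begin{equation}
\theta(d)=\sum_{k=1}^Kd_kg_k,\qquad c(d)=f_n(\theta(d)).
\end{equation}
We have $(B-1)\sum_{j<k}g_j\le g_k/2$ for $k\le K+1$. The case $k=K+1$ shows
that $\theta(d)\in[0,1]$ for large $n$. The other cases, applied to the highest
digit in which two strings differ, show that $d_k\ne d'_k$ implies
$|\theta(d)-\theta(d')|\ge g_k/2$. The rate of the code tends to $K\delta>R'$.

Let $\hat d$ be the string for which $\theta(\hat d)$ is nearest to
$\varphi_n(Y)$. If $\hat d_k\ne d_k$, the estimation error is at least $g_k/4$.
We bound the outage probability separately and apply Markov's inequality to the
conditional moment. This gives, at noise variance $1$,
\begin{equation}
\label{digit}
\max_d\Pr\{\hat d_k\ne d_k\}\lexe e^{-n\min\{\alpha,\,qk\delta\}}.
\end{equation}

A {\em $k$-cluster} is the set of $M=B^k$ strings with prescribed values of
$d_{k+1},\ldots,d_K$. It suffices to show, for each $k$, that $d_k$ can be
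decoded at variance $s$ when the $k$-cluster is known, with an average error
probability that tends to zero uniformly over the clusters. We can then decode
$d_K,d_{K-1},\ldots,d_1$ in turn and add the $K$ error probabilities. There are
three cases.

{\em Case 1: $qk\delta\ge\alpha$.} Scale the observation by $a(s)$ and compute
$\hat d_k$. By (\ref{digit}) and Lemma \ref{l1}, the maximal error probability
tends to zero.

{\em Case 2: $qk\delta<\alpha$ and $s<(1+\sqrt q)^2$.} Write $s=(1+b)^2$, so
that $b^2<q$. Apply the map $T$ of Lemma \ref{l2} for the given cluster, with
$\sigma=1$, and compute $\hat d_k$. With $u=n^{3/4}$, the maximal error
probability is at most $M^{b^2-q}e^{o(n)}+O(n^{-1/2})$, which tends to zero.

{\em Case 3: $qk\delta<\alpha$ and $q>1$.} Since $4<(1+\sqrt q)^2$, the argument
of Case 2 applies at variance $4$ to each of the digits $d_k,\ldots,d_1$. So,
for large $n$, every $k$-cluster, and hence each of its subsets, can be decoded
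at variance $4$ with maximal error probability at most $1/8$.

Fix a $k$-cluster and a set $S\subseteq\{0,\ldots,B-1\}$. Apply Lemma \ref{l3}
to the strings with $d_k\in S$ and those with $d_k\notin S$, taking
$\calA=\{\hat d_k\notin S\}$ and $\Lambda=2\sqrt{n\gamma}$. By (\ref{digit}), the
left side of (\ref{ub}) is $\lexe M^{1-q}$. Each ordered pair $(d,d')$ with
$d_k\ne d'_k$ appears on the right side for one quarter of the sets $S$.
Averaging over $S$, we obtain
\begin{equation}
\sum_{d_k\ne d'_k}\omega_{dd'}\lexe M^{1-q},
\end{equation}
where the sum runs over pairs in the cluster. Put $\eta=2/(1+q)<1$. The sum has
at most $M^2$ terms, so H\"older's inequality gives
\begin{equation}
\sum_{d_k\ne d'_k}\omega_{dd'}^\eta\lexe M^{2(1-\eta)}M^{\eta(1-q)}=1.
\end{equation}

At noise variance $1/\eta$, the pairwise error probability between $c(d)$ and
$c(d')$ is at most $\omega_{dd'}^\eta$. At this variance, therefore,
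minimum-distance decoding within the cluster errs in $d_k$ with average
probability $\lexe1/M$. Now apply Lemma \ref{l2} to this decoder, with
$\sigma^2=1/\eta$, $u=n^{3/4}$ and any $b\in(0,1)$, and average over the cluster.
At variance $(1+b)^2/\eta$, the average error probability is at most
$M^{b^2-1}e^{o(n)}+O(n^{-1/2})$, which tends to zero. As $b\uparrow1$, this
variance tends to $2(1+q)=s_q$. Smaller variances are handled by adding noise at
the receiver.
\end{proof}

By Fano's inequality, the rate in Proposition \ref{margin} is at most
$C(\gamma/s)$. Letting $R'$ and $s$ increase to their limits proves the
converse.

\begin{theorem}
\label{t1}
For all $q>0$, $\gamma>0$ and $\alpha\in(0,\infty]$,
\begin{equation}
E_q(\alpha,\gamma)\le
\frac q2\ln\left(1+\frac{\gamma}{\min\{s(\alpha,\gamma),s_q\}}\right).
\end{equation}
\end{theorem}

In the other direction, let $\alpha\le\alpha_{\rm c}(\gamma)$. Quantize $\theta$
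uniformly at a rate $R<R_{\rm sp}$, use a code from Shannon's theorem, and
declare an outage when the decoder errs. This system has exponent $qR$, so
$E_q(\alpha,\gamma)\ge qR_{\rm sp}$. Moreover, if $q\ge1$, then
$s(\alpha,\gamma)\le s_{\rm c}(\gamma)<4\le s_q$. We have proved the following.

\begin{corollary}
\label{exact}
Let $0<\alpha\le\alpha_{\rm c}(\gamma)$. If $s(\alpha,\gamma)\le s_q$, and in
particular if $q\ge1$, then
\begin{equation}
E_q(\alpha,\gamma)=\frac q2\ln\left(1+\frac{\gamma}{s(\alpha,\gamma)}\right).
\end{equation}
\end{corollary}

The words in Proposition \ref{margin} are signals of the original modulator, so
they inherit its constraints. In our normalization, the state-sequence
modulators of \cite{M23} transmit $\sqrt{12\gamma}$ times a number in
$[-\frac12,\frac12]$. This is so for every chaotic map, every amount of memory
and every mapping of $\theta$ to the initial state. Let
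$\mu=\frac12\ln(2\pi e/12)$ be the shaping loss.

\begin{corollary}
\label{chaos}
If all components of $f_n(\theta)$ lie in $[-\sqrt{3\gamma},\sqrt{3\gamma}]$,
then, even without the energy constraint, the exponent is at most
\begin{equation}
q\ln\left(1+e^{-\mu}\sqrt{\frac{\gamma}{\min\{1+w(\alpha),s_q\}}}\right).
\end{equation}
\end{corollary}

\begin{proof}
Apply Proposition \ref{margin} with $3\gamma$ in place of $\gamma$, and use
(\ref{sw}). By McKellips' bound \cite{McK04}, the capacity with inputs in
$[-A,A]$ and noise variance $s$ is at most $\ln(1+2A/\sqrt{2\pi es})$. Fano's
inequality completes the proof.
\end{proof}

\noindent
{\em Discussion.} If the outage probability is only required to tend to zero,
the digits $\hat d_k$ are already reliable at variance $1$. The bound of
Corollary \ref{chaos} then holds with the minimum replaced by $1$. At high SNR,
it equals $q[C(\gamma)-\mu]+o(1)$, which is the bound of \cite{M23}.

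By (\ref{sw}), Theorem \ref{t1} implies (\ref{tube}) whenever
$1+w(\alpha)\le s_q$.

For $\alpha=\infty$ and $q\ge2$, Theorem \ref{t1} gives $\frac q2\ln(1+v)$ with
$v=\gamma/(2+2q)$. The spherical cap bound \cite[Theorem 2]{WM17}, which is
deduced from Burnashev's theorem, is $\frac q2v$ for $v<1$ and
$\frac q2(1+\ln v)$ for $v\ge1$. The present bound is smaller for every $v>0$.

\section{Improving on Separation by Superposition}
\label{super}

We now show that the condition $s(\alpha,\gamma)\le s_q$ in Corollary
\ref{exact} is necessary. The construction is a superposition code
\cite{Cover72} whose inner layer has a small power. The cloud is identified
either by its center or by one of its words, in the spirit of the decoders for
degraded message sets in \cite{KS80,KM11}.

\begin{theorem}
\label{t2}
If $0<\alpha\le\alpha_{\rm c}(\gamma)$ and $s(\alpha,\gamma)>s_q$, then
$E_q(\alpha,\gamma)>qC(\gamma/s(\alpha,\gamma))$.
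\end{theorem}

\begin{proof}
Write $s=s(\alpha,\gamma)$, so that $R_{\rm sp}=C(\gamma/s)$. Since $s_q<s<4$,
we have $s_q=(1+\sqrt q)^2$.

{\em The inner code.} Fix $s'\in(s_q,s)$. As $\kappa\to0$, the minimizer in
$D(s',\kappa)$ tends to $1/\sqrt{s'}$, by (\ref{quad}). Also,
$C(\kappa/s')\le\kappa/(2s')$. Hence
\[
\liminf_{\kappa\to0}\frac{D(s',\kappa)}{C(\kappa/s')}\ge(\sqrt{s'}-1)^2>q.
\]
We can therefore fix a small $\kappa\in(0,\gamma)$ and a rate $x<R_{\rm sp}$
such that
\begin{equation}
\label{inner}
C(\kappa/s)<x<C(\kappa/s'),\qquad D(s',\kappa)>qx.
\end{equation}
Note that $s'<s_{\rm c}(\gamma)<s_{\rm c}(\kappa)$. For large $n$, Shannon's
theorem gives $J=\lceil e^{nx}\rceil$ words $v_j\in\reals^{n-1}$ with maximal
error probability at most $e^{-nqx}$. Scaling them up slightly, we may take
their energy to be $n\kappa$.

{\em The clouds.} Let $R\ge R_{\rm sp}$ and $M=\lceil e^{n(R-x)}\rceil$. Draw
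independent, uniformly distributed orthogonal matrices $U_1,\ldots,U_M$, and set
\[
u_m=U_m\big(\sqrt{n(\gamma-\kappa)},0\big),\qquad
c_{mj}=U_m\big(\sqrt{n(\gamma-\kappa)},v_j\big).
\]
Each $c_{mj}$ has energy $n\gamma$. Let
$\ell(c,y)=-\frac12\ln(1-[\cos\angle(c,y)]_+^2)$. The receiver chooses the cloud
$m$ with the largest score
\begin{equation}
G_m=\max\left\{\ell(u_m,y)-R+x,\ \max_j\ell(c_{mj},y)-R\right\}.
\end{equation}
It then applies the inner decoder to the last $n-1$ components of $U_m^{-1}y$.

A spherical cap of half-angle $\beta\le\pi/2$ has normalized area at most
$\sin^{n-1}\beta$. So, if $c$ has a uniformly distributed direction, then
$\Pr\{\ell(c,y)\ge\tau\}\le e^{-(n-1)\tau}$ for every real $\tau$. By the union
bound, given $y$ and the true cloud, some wrong cloud has a score of at least
$g$ with probability $O(e^{-(n-1)[g]_+})$, uniformly in $g$.

Suppose that $c_{mj}$ is sent. Let $\sqrt np_1$ be the noise component along
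$c_{mj}$. Let $\sqrt np_2$ be the orthogonal component in the plane spanned by
$c_{mj}$ and $u_m$, and let $nv$ be the remaining noise energy. The triple
$(p_1,p_2,v)$ obeys a large deviations principle on $\reals^2\times(0,\infty)$
with rate function
\[
I=\tfrac12(p_1^2+p_2^2)+\psi(v),
\]
which has compact level sets. Both $\ell_c=\ell(c_{mj},Y)$ and
$\ell_u=\ell(u_m,Y)$ are continuous functions of the triple. By Varadhan's
lemma, the ensemble average of the cloud error probability is $\lexe e^{-nF(R)}$,
where
\begin{equation}
\label{F}
F(R)=\min_{p_1,p_2,v}\left\{I+\big[\max\{\ell_c-R,\ \ell_u-R+x\}\big]_+\right\}.
\end{equation}

{\em The strict gain.} We claim that $F(R_{\rm sp})>\alpha$. The minimum is
attained, so it suffices to show that the expression in braces exceeds $\alpha$
at every point. Put $a=1+p_1/\sqrt\gamma$. If $a\le0$, then
$I\ge\gamma/2>\alpha$. If $a>0$, put $t=(p_2^2+v)/a^2$. Then
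$\ell_c=C(\gamma/t)$ and
\[
I=\frac\gamma2(1-a)^2+\psi(a^2t)+\frac12\ln\frac{p_2^2+v}{v}\ge D(t,\gamma),
\]
with strict inequality unless $p_2=0$. For $t>s$, we have $D(t,\gamma)>\alpha$.
For $t<s$, (\ref{mono}) gives $D(t,\gamma)+\ell_c-R_{\rm sp}>\alpha$. Only the
points with $t=s$ and $p_2=0$ remain. At these points, $I\ge\alpha$ and
$\cos\angle(u_m,Y)=\sqrt{(\gamma-\kappa)/(\gamma+s)}$, so by (\ref{inner}),
\[
\ell_u-R_{\rm sp}+x=x-C(\kappa/s)>0.
\]
This proves the claim. As $F$ is $1$-Lipschitz, we may fix $R>R_{\rm sp}$ with
$F(R)>\alpha$.

{\em The modulator.} Choose matrices that do at least as well as the ensemble
average, and keep the better half of the words. For large $n$, this leaves
$N\ge e^{nR}/2$ words, each with cloud error probability at most $e^{-\alpha n}$.
Assign them to $N$ equal cells of $[0,1]$, with the words of each cloud in
consecutive cells. The estimate is a point in the cell of the decoded word. If
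that word was discarded, use any retained word of the decoded cloud, or output
$0$ if there is none.

Declare an outage when the decoded cloud is wrong. Without an outage, the error
is at most $1/N$ if the inner decoder is correct, and at most $J/N$ otherwise.
The conditional moment is thus at most
\[
\frac{N^{-q}+(J/N)^qe^{-nqx}}{1-e^{-\alpha n}}=O(e^{-nqR}).\qedhere
\]
\end{proof}

\noindent
{\em Discussion.} Since $s_{\rm c}(\gamma)\to4$ as $\gamma\to0$, the hypotheses
of Theorem \ref{t2} can be met for every $q<1$. Separation is therefore optimal
for all $\gamma$ and all $\alpha\le\alpha_{\rm c}(\gamma)$ if and only if the
cost $|t|^q$ is convex.

\section{Layered Modulation for Large Outage Exponents}
\label{layered}

The bound of Theorem \ref{t1} stops decreasing in $\alpha$ once
$s(\alpha,\gamma)$ reaches $s_q$. In this section, we show that the true loss is
bounded as well.

We start from a dense packing and order its points so that nearby points have
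nearby indices. To make this possible, we discard the points that lie near the
boundaries of random partitions at a sequence of scales. This device comes from
metric Ramsey theory \cite{MN07,NT12}. Here, the cell radius grows exponentially
with the level, while the required margin grows only like its square root, so
the rate losses have a finite sum. For fixed $n$ and $\gamma\to\infty$, gaps
that grow with the significance of a digit were used in \cite{TK12}.

\begin{lemma}
\label{l4}
Let $q>0$, $x\ge0$, $\Gamma_x=44q+11+\frac{44}3qx$ and $\gamma>\Gamma_x$. For
every $n$, there are $N=\lceil(\gamma/\Gamma_x)^{n/2}\rceil$ points
$c_0,\ldots,c_{N-1}\in\reals^n$ of energy at most $n\gamma$ with the following
property. If $\hat\imath$ is the index of the point nearest to $c_i+Z$, then
\begin{equation}
\max_i\bE|\hat\imath-i|^q\le Ae^{-nqx},
\end{equation}
where $A$ does not depend on $n$.
\end{lemma}

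\begin{proof}
We measure radii and distances in units of $\sqrt n$. Put
\[
r_0^2=8q+2+\tfrac83qx,\qquad r_k=r_0\sqrt{k+1},\qquad\Delta_k=r_0(e^{3k}-1).
\]
Thus $\Gamma_x=5.5\,r_0^2$. Let $\calP$ be a maximal $2r_0$-separated subset of
the ball of radius $\sqrt\gamma$. Comparing volumes shows that
$|\calP|\ge(\gamma/4r_0^2)^{n/2}$, and that any ball of radius $\Delta_k$ contains
at most $e^{3kn}$ points of $\calP$. Fix $K$ with $\Delta_{K+1}\ge\sqrt\gamma$.

Independently for each $k=1,\ldots,K$, draw an infinite sequence of independent
centers, uniform in the ball of radius $\sqrt\gamma+\Delta_k+r_k$. The {\em $k$-th
label} of $c\in\calP$ is the first of these centers within distance
$\Delta_k+r_k$ of $c$. We say that $c$ {\em survives} if, for every $k$, its
$k$-th label is within distance $\Delta_k-r_k$ of it. Each label is uniformly
distributed in the larger ball around $c$. Hence $c$ survives with probability
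at least $e^{-n\lambda}$, where
\[
\lambda=\sum_{k=1}^\infty\ln\frac{\Delta_k+r_k}{\Delta_k-r_k}
=2\sum_{k=1}^\infty\tanh^{-1}\frac{\sqrt{k+1}}{e^{3k}-1}<0.158.
\]
Since $4e^{0.316}<5.5$, some realization has at least $N$ survivors. Keep $N$ of
them.

Two survivors $c,c'$ at distance at most $2r_k$ have the same $k$-th label.
Indeed, the label of $c$ is within distance $\Delta_k+r_k$ of $c'$, so the label
of $c'$ comes no later in the sequence. The same is true with $c$ and $c'$
interchanged.

Order the points lexicographically by their labels, with level $K$ the most
significant. For $1\le k\le K+1$, the points that share given labels at all
levels $\ge k$ are consecutive. They lie in a ball of radius $\Delta_k$, so there
are at most $e^{3kn}$ of them.

If $\|Z\|<r_k\sqrt n$, the decoded point is at distance less than $2r_k$ from
$c_i$. For $k=0$, this gives $\hat\imath=i$. For $k\ge1$, the two points share
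all labels at levels $\ge k$, because the radii $r_k$ increase, and so
$|\hat\imath-i|\le e^{3kn}$. Also, $|\hat\imath-i|\le e^{3(K+1)n}$ always.
Therefore
\[
\bE|\hat\imath-i|^q\le\sum_{k=0}^Ke^{3q(k+1)n}\Pr\{\|Z\|^2\ge nr_k^2\}.
\]
By (\ref{chernoff}),
$\psi(r_k^2)\ge(k+1)(3q+qx+\frac34)-\ln2\ge3q(k+1)+qx$. The lemma follows with
$A=K+1$.
\end{proof}

Take $x=0$, assign $c_i$ to the $i$-th of $N$ equal cells of $[0,1]$, and
estimate $\theta$ by $\hat\imath/N$. The error is at most
$(|\hat\imath-i|+1)/N$, so its $q$-th moment is $O(N^{-q})$. Together with
Theorem \ref{t1}, this proves the next theorem, whose lower bound is trivial for
$\gamma\le44q+11$.

\begin{theorem}
\label{t3}
For all $q>0$ and $\gamma>0$,
\begin{equation}
\frac q2\ln\frac{\gamma}{44q+11}\le E_q(\infty,\gamma)\le
\frac q2\ln\left(1+\frac\gamma{s_q}\right).
\end{equation}
The lower bound also holds for $E_q(\alpha,\gamma)$, for every $\alpha$.
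\end{theorem}

This modulator already exceeds (\ref{tube}) when $1+w(\alpha)>44q+11$, but it
has too many jumps to satisfy A.2. To remove most of the jumps, we send the least
significant part of $\theta$ along a continuous path, using a small fraction of
the channel symbols. The path is constructed in Appendix B.

\begin{lemma}
\label{l5}
Let $\gamma>17u>0$ and $L=\lfloor(\gamma/17u)^{m/2}\rfloor$. For all large $m$,
there is a continuous map $h:[0,L]\to\reals^m$, affine on each interval
$[j,j+1]$, such that $\|h(\tau)\|^2\le m\gamma$ for all $\tau$, and
$\|h(\tau)-h(\tau')\|>2\sqrt{mu}$ whenever $|\tau-\tau'|>2$.
\end{lemma}

\begin{theorem}
\label{t4}
Let $q>0$, and let $\alpha<\infty$ satisfy $1+w(\alpha)>44q+11$. There is a
constant $\nu>0$ such that, for all sufficiently large $\gamma$, some system
satisfies A.2 and A.3 and has exponent at least
$qR_{\rm T}(\alpha,\gamma)+\nu$. Its modulator is piece-wise linear, and its
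outage event is the complement of a ball.
\end{theorem}

\begin{proof}
The function $\Gamma_x$ is continuous and increasing in $x$, and it equals
$1+w(\alpha)$ at some positive point. Taking $x$ slightly below that point, we
have
\begin{equation}
\label{xchoice}
\Gamma_x<1+w(\alpha)<\Gamma_xe^{2x}.
\end{equation}
For large $\gamma$, put $u=\frac43q\ln\gamma+2$ and define $\epsilon\in(0,1)$ by
\begin{equation}
\label{eps}
\frac\epsilon2\ln\frac{\gamma}{17u}=(1-\epsilon)x.
\end{equation}
Then $\epsilon=O(1/\ln\gamma)$. Let $m=\lfloor\epsilon n\rfloor$. Take
$c_0,\ldots,c_{N-1}$ from Lemma \ref{l4} in dimension $n-m$, and $h$ from Lemma
\ref{l5} in dimension $m$. By (\ref{eps}), $L\le e^{(n-m)x}$.

Write $NL\theta=iL+\tau$ with $i\in\{0,\ldots,N-1\}$ and $\tau\in[0,L)$, allowing
$\tau=L$ when $\theta=1$. Transmit
\begin{equation}
f_n(\theta)=(c_i,h(\tau)).
\end{equation}
The receiver finds the nearest points $c_{\hat\imath}$ and $h(\hat\tau)$ in the
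two blocks and outputs $\hat\theta=(\hat\imath L+\hat\tau)/(NL)$.

If the noise in the second block has energy at most $mu$, then
$|\hat\tau-\tau|\le2$. By (\ref{chernoff}), this condition fails with probability
at most $\gamma^{-qm/2}\le L^{-q}$. Hence $\bE|\hat\tau-\tau|^q\le2^q+1$, and
uniformly in $\theta$,
\begin{equation}
\label{total}
\bE|\hat\theta-\theta|^q\le
\frac{2^q}{(NL)^q}\left[AL^qe^{-(n-m)qx}+2^q+1\right]=O((NL)^{-q}).
\end{equation}

Let the outage event be $\{\|Z\|^2>n(1+w(\alpha))\}$, with the radius scaled in
proportion to the noise level when the variance is not $1$. It has probability at
most $e^{-\alpha n}$ and satisfies A.3. Conditioning on its complement multiplies
the bound (\ref{total}) by at most $1/(1-e^{-\alpha n})$.

Finally, with $o(1)$ referring to $\gamma\to\infty$,
\begin{align}
\lim_{n\to\infty}\frac{\ln(NL)}n
&=\frac12\ln\frac\gamma{\Gamma_x}-\frac\epsilon2\ln\frac{17u}{\Gamma_x}
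=\frac12\ln\frac\gamma{\Gamma_x}+o(1),\\
\lim_{n\to\infty}\frac{\ln N}n&=\frac12\ln\frac{\gamma}{\Gamma_xe^{2x}}+o(1).
\end{align}
By (\ref{xchoice}), for large $\gamma$ the first limit exceeds $R_{\rm T}$ by at
least a fixed positive amount, which gives the claimed exponent. The second limit
is smaller than $R_{\rm T}$. Since $f_n$ has at most $N-1$ discontinuities, they
affect an exponentially small fraction of the $e^{nR_{\rm T}}$ intervals in A.2.
So A.2 holds.
\end{proof}

\noindent
{\em Discussion.} For $q=2$, Theorem \ref{t4} applies when
$\alpha>\psi(99)\approx46.7$, while Theorem \ref{t1} proves (\ref{tube}) for
$\alpha\le\psi(6)\approx1.604$.

The step of \cite{M19} that fails is the assertion that the non-outage regions
around different folds of the signal locus must be disjoint. A small conditional
moment does not force this. Two folds may have overlapping non-outage regions,
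provided that confusion between them is rare enough relative to their distance
in $\theta$. The later paper \cite[Definition 1(b)]{M20} makes a disjointness
condition part of the definition of achievability. Theorem \ref{t4} concerns the
formulation of \cite{M19,M23}, which has no such condition.

It is convenient to express the results through the SNR penalty
$\Gamma(\alpha,\gamma)$, defined by
$E_q(\alpha,\gamma)=qC(\gamma/\Gamma(\alpha,\gamma))$. For finite $\alpha$,
separation with a maximal $2\sqrt{n(1+w(\alpha))}$-separated code achieves the
exponent $\frac q2\ln[\gamma/(4+4w(\alpha))]$. Combining this with Theorems
\ref{t1} and \ref{t3}, we get, for all $q\ge1$ and all $\alpha$,
\begin{align}
\min\{1+w(\alpha),\,2q+2\}&\le\liminf_{\gamma\to\infty}\Gamma(\alpha,\gamma)
\nonumber\\
&\le\limsup_{\gamma\to\infty}\Gamma(\alpha,\gamma)
\le\min\{4+4w(\alpha),\,44q+11\}.
\end{align}
The high-SNR penalty is thus of order $\min\{1+\alpha,q\}$, up to absolute
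constants.

Theorem \ref{t3} also confirms, at high SNR, the suggestion of \cite{WM17} about
unequal error protection. Without outage, the usual guarantee for separation at
rate $C(\gamma/s)$ is the smaller of $qC(\gamma/s)$ and the error exponent of the
code. By the sphere-packing bound \cite{S59}, that exponent is at most
$D(s,\gamma)\le s/2$. The guarantee is therefore at most
$\frac q2(\ln\gamma-\ln\ln\gamma)+O(1)$, whereas
$E_q(\infty,\gamma)=\frac q2\ln\gamma+O(1)$.

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Lemma \ref{l2}}

By scaling, we may take $\sigma=1$. Put $\xi_j=c_j/(1+b)$. When $c_i$ is sent,
dividing the observation by $1+b$ gives $V_1=\xi_i+Z$. The receiver adds an
independent standard Brownian bridge to $tV_1$ and obtains
\begin{equation}
V_t=t\xi_i+W_t,\qquad0\le t\le1,
\end{equation}
where $W$ is a standard Brownian motion in $\reals^n$. Define
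\[
L_j(t)=\exp\left\{\langle\xi_j,V_t\rangle-\tfrac t2\|\xi_j\|^2\right\},\qquad
\pi_j(t)=\frac{L_j(t)}{\sum_kL_k(t)},\qquad m_t=\sum_j\pi_j(t)\xi_j.
\]
Thus $m_t$ is the posterior mean under the uniform prior. The output of the map
is
\begin{equation}
T=V_1+b\int_0^1m_t\,{\rm d}t,
\end{equation}
which is computed without knowledge of $i$.

Let $P$ be the law of the process when $c_i$ is sent. The process
$H_t=\xi_i-m_t$ is bounded and adapted. Put
\[
X=\int_0^1\langle H_t,{\rm d}W_t\rangle,\qquad
S=\frac12\int_0^1\|H_t\|^2\,{\rm d}t.
\]
Since ${\rm d}L_j=L_j\langle\xi_j,{\rm d}V\rangle$, It\^o's formula gives
\[
{\rm d}\ln\sum_kL_k=\langle m_t,{\rm d}V_t\rangle-\tfrac12\|m_t\|^2{\rm d}t,
\qquad
{\rm d}\ln\pi_i=\langle H_t,{\rm d}W_t\rangle+\tfrac12\|H_t\|^2{\rm d}t.
\]
As $\pi_i(0)=1/M$ and $\pi_i(1)\le1$, it follows that
\begin{equation}
\label{path}
X+S\le\ln M\quad\mbox{almost surely}.
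\end{equation}
Since $\bE X=0$, we get $\bE X^2=2\bE S\le2\ln M$, and hence
\begin{equation}
\label{cheb}
P\{X<-u\}\le\frac{2\ln M}{u^2}.
\end{equation}

Define $P'$ by ${\rm d}P'/{\rm d}P=\exp\{bX-b^2S\}$. Because $H$ is bounded,
Girsanov's theorem shows that $P'$ is a probability measure under which
$W_t-b\int_0^tH_r\,{\rm d}r$ is a standard Brownian motion. Now
\[
T=c_i+W_1-b\int_0^1H_t\,{\rm d}t,
\]
so under $P'$ the vector $T$ has the law of $c_i+Z$. On the event $\{X\ge-u\}$,
(\ref{path}) gives
\[
\frac{{\rm d}P}{{\rm d}P'}=\exp\{b^2(X+S)-b(1+b)X\}\le M^{b^2}e^{b(1+b)u}.
\]
Therefore
$P\{T\in\calA,\ X\ge-u\}\le M^{b^2}e^{b(1+b)u}\Pr\{c_i+Z\in\calA\}$. Adding
(\ref{cheb}) proves the lemma.

\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Lemma \ref{l5}}

We measure distances in units of $\sqrt m$. Draw $h(0),\ldots,h(L)$ independently
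and uniformly from the ball of radius $\sqrt\gamma$, and interpolate linearly.
Call a pair of edges without a common vertex {\em bad} if their distance is at
most $2\sqrt u$. If $|\tau-\tau'|>2$, then $h(\tau)$ and $h(\tau')$ lie on edges
without a common vertex. It therefore suffices to find a realization with no bad
pair.

Mark $m+1$ equally spaced points on each edge, including its ends. Every point
of the edge is within distance $\sqrt\gamma/m$ of a marked one. A marked point
gives weight at least $\frac12$ to one of the two ends, so its density is at most
$2^m$ times the uniform density on the ball. Edges without a common vertex are
independent. Hence a given pair is bad with probability at most
\begin{equation}
p=(m+1)^2\left(\frac{2(2\sqrt u+2\sqrt\gamma/m)}{\sqrt\gamma}\right)^m
\le(m+1)^2e^{\sqrt{\gamma/u}}\left(\frac{16u}\gamma\right)^{m/2}.
\end{equation}

Each bad event depends on four vertices, and these belong to at most six edges.
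So it shares a vertex with at most $6L$ bad events, itself included, and is
jointly independent of all the others. By the Lov\'asz local lemma
\cite[Chap.\ 5]{AS}, all bad events are avoided with positive probability if
$6eLp\le1$. This holds for large $m$, since $Lp=O(m^2(16/17)^{m/2})$.

\end{document}
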